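# A SHORT PROOF OF STEIHAUG'S THEOREM ON CONJUGATE GRADIENTS AND TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steihaug's method computes a trust region step by running preconditioned conjugate gradients from the origin and stopping early. His main theorem says that, in exact arithmetic and for any symmetric model Hessian, the iterates lower the quadratic model and grow in the norm defined by the positive definite preconditioner. We derive this theorem directly from the recurrences, using one short induction and no outside results. The same argument gives a brief proof of Yuan's theorem that, for a convex model, a step of this method that ends on the boundary attains at least half of the optimal decrease. For a nonconvex model that bound holds with an additive term.

**Key words.** trust regions, truncated conjugate gradients, monotonicity, negative curvature

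## 1. Introduction

A trust region method takes its steps by minimizing a quadratic model over a ball. With many variables an exact minimizer is often too costly, and one settles for a point on a curve that is cheap to generate.

Let $(\cdot,\cdot)$ be the Euclidean inner product on $\mathbb R^n$, and put

$$\varphi(x)=(g,x)+\tfrac12(x,Bx),\qquad \|x\|_C^2=(x,Cx).\tag{1.1}$$

Throughout, $g\ne0$, the matrix $B$ is symmetric and may be singular or indefinite, $C$ is symmetric positive definite, and arithmetic is exact. For a radius $\Delta>0$, the problem is to approach the value

$$\varphi^*=\min\{\varphi(x):\|x\|_C\le\Delta\}.\tag{1.2}$$

If $\varphi$ falls and the norm rises along a curve from the origin, then the last feasible point of the curve is its best feasible point. This is the principle of Powell's dogleg [5]. Toint [7] and Steihaug [6] generated the curve by conjugate gradients, and the main theorem of [6], Theorem 2.1 there, establishes the two monotonicity properties.

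We know of two approaches to the growth of the norm. The first expands the squared norm of each new iterate and determines the sign of the cross term. Steihaug does this with the help of a lemma of three identities, quoted from earlier work, and then examines the last step case by case. The simplest version known to us is that of Nocedal and Wright [4, Thm. 7.3], for $C=I$. It obtains the sign by an induction. This rests on the expanding subspace theorem and on the conjugacy of the directions [4, Thms. 5.2, 5.3], which take two more inductions, the last one involving Krylov subspaces.

The second approach follows the coordinates of the iterates in an orthogonal basis. Frommer [2] does this for positive definite matrices, in the wider setting of matrix functions, by applying $M$-matrix theory to the tridiagonal Lanczos matrices.

Our proof also uses coordinates, but reads their signs off the recurrence for the directions. All that then needs proof is orthogonality, and we obtain it by an induction on one statement: each residual is orthogonal to the iterates computed so far. There are no cross terms, Krylov subspaces or tridiagonal matrices, and the three termination rules enter through a single inequality.

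The identities involved are classical. Formula (2.5) below, the relations in Lemma 2.2, and the passage from (2.5) to (2.7) go back to Hestenes and Stiefel [3, § 5], who establish several families of relations together. Ek and Forsgren [1] treat orthogonality of the gradients as the basic property, and use (2.4) and (2.7) to derive the directions from it when $B$ is positive definite. Our induction step is their calculation run backward. What we contribute is the reduction of the whole theorem to these few lines.

Section 2 contains the algorithm and the complete proof. In § 3 the same coordinates are used to prove Yuan's bound [8] for steps that end on the boundary, with an additive term when $B$ is not positive semidefinite.

## 2. The basic algorithm

Fix a tolerance $\xi\ge0$. In the following statement of Steihaug's algorithm, to *stop at the boundary* means to return $p=p_j+\tau d_j$, where $\tau>0$ and $\|p\|_C=\Delta$.

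*Step 1:* Put $p_0=0$, $r_0=-g$, $d_0=\tilde r_0=C^{-1}r_0$, $\rho_0=(r_0,\tilde r_0)$ and $j=0$.

*Step 2:* Put $\gamma_j=(d_j,Bd_j)$. Stop at the boundary if
$$\gamma_j\le0.\tag{2.1}$$

*Step 3:* Put $\alpha_j=\rho_j/\gamma_j$ and $p_{j+1}=p_j+\alpha_jd_j$. Stop at the boundary if
$$\|p_{j+1}\|_C\ge\Delta.\tag{2.2}$$

*Step 4:* Put $r_{j+1}=r_j-\alpha_jBd_j$. Return $p=p_{j+1}$ if
$$\|r_{j+1}\|_C\le\xi\|g\|_C.\tag{2.3}$$

*Step 5:* Put $\tilde r_{j+1}=C^{-1}r_{j+1}$, $\rho_{j+1}=(r_{j+1},\tilde r_{j+1})$ and $d_{j+1}=\tilde r_{j+1}+(\rho_{j+1}/\rho_j)d_j$. Increase $j$ by one and go to Step 2.

Whenever Step 2 is entered we have $r_j\ne0$, because $g\neq0$ and (2.3) has not been met. Thus $\rho_j>0$, and every $\alpha_j$ that is computed is positive. Steps 3 and 4 give

$$Bp_j=r_0-r_j,\qquad\text{that is,}\qquad \nabla\varphi(p_j)=-r_j.\tag{2.4}$$

Step 5 says that $d_{j+1}/\rho_{j+1}=d_j/\rho_j+\tilde r_{j+1}/\rho_{j+1}$, so

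$$d_j=\rho_j\sum_{k=0}^{j}\frac{\tilde r_k}{\rho_k}.\tag{2.5}$$

The following statement contains [6, Thm. 2.1] and its extension to the whole curve.

**THEOREM 2.1.** *The algorithm returns a point $p$ at some index $j=i<n$. Along the piecewise linear curve through $p_0,\dots,p_i,p$, the function $\varphi$ is strictly decreasing and the norm $\|\cdot\|_C$ is strictly increasing. In particular,*

$$\varphi(p_0)>\dots>\varphi(p_i)>\varphi(p),\qquad \|p_0\|_C<\dots<\|p_i\|_C<\|p\|_C.$$

We begin by showing that the terms in (2.5) are orthogonal.

**LEMMA 2.2.** *If Step 2 is entered with index $j$, then*

$$(r_j,p_k)=0,\qquad 0\le k\le j.\tag{2.6}$$

*Moreover, $\tilde r_0,\dots,\tilde r_j$ are mutually $C$-orthogonal, and*

$$(r_k,d_j)=\rho_j,\qquad 0\le k\le j.\tag{2.7}$$

*Proof.* We use induction on (2.6), which holds for $j=0$ since $p_0=0$. Assume it for the indices $0,\dots,j$.

Let $k<l\le j$. By Steps 1 and 5, $\tilde r_k$ is a linear combination of $d_0,\dots,d_k$, and hence, by Step 3, of $p_0,\dots,p_{k+1}$. Therefore $(\tilde r_k,C\tilde r_l)=(\tilde r_k,r_l)=0$. Taking the inner product of (2.5) with $r_k$, for any $k\le j$, now gives (2.7).

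If the algorithm continues, then the symmetry of $B$, (2.4) and (2.7) give

$$
\begin{aligned}
(r_{j+1},p_k)&=(r_j,p_k)-\alpha_j(d_j,r_0-r_k)=0,\qquad 0\le k\le j,\\
(r_{j+1},d_j)&=\rho_j-\alpha_j\gamma_j=0.
\end{aligned}
$$

Since $p_{j+1}=p_j+\alpha_jd_j$, this proves (2.6) for $j+1$. Q.E.D.

*Proof of Theorem 2.1.* The $\tilde r_j$ are nonzero and $C$-orthogonal, so there is a last index $i<n$. Since $\|p_i\|_C<\Delta$, and $d_i\ne0$ by (2.7), the ray from $p_i$ along $d_i$ meets the boundary exactly once. Hence $p$ is well defined.

The $j$th leg of the curve has the form $p_j+td_j$, $0\le t\le\tau_j$, where

$$\tau_j>0,\qquad \tau_j\gamma_j\le\rho_j,\qquad 0\le j\le i.\tag{2.8}$$

Indeed, either $\gamma_j\le0$, or the leg ends at or before $t=\alpha_j=\rho_j/\gamma_j$. By (2.4) and (2.7),

$$\varphi(p_j+td_j)=\varphi(p_j)-\rho_jt+\tfrac12\gamma_jt^2.\tag{2.9}$$

The derivative $t\gamma_j-\rho_j$ is negative for $0\le t<\tau_j$ by (2.8). Thus $\varphi$ is strictly decreasing.

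Write the moving point of the curve as $x=\sum_{k=0}^ic_k\tilde r_k$. The coordinates $c_k$ start at zero. By (2.5), on the $j$th leg $c_0,\dots,c_j$ increase strictly and the others remain zero. Hence

$$\|x\|_C^2=\sum_{k=0}^i\rho_kc_k^2$$

is strictly increasing. Q.E.D.

The proof shows that, in a $C$-orthogonal frame, no coordinate of the curve ever decreases. The same is then true on any chord from an earlier point of the curve to a later one, so the norm increases strictly along such chords as well. Steihaug uses this fact to shorten a step when the radius is reduced [6, § 2].

## 3. Decrease of the model

Yuan [8] proved that, for a convex model, truncating the conjugate gradient method at the boundary loses at most half of the decrease available in (1.2). This is the case $\lambda=0$ of the next theorem.

**THEOREM 3.1.** *Suppose that the algorithm stops by (2.1) or (2.2). Let $\lambda\ge0$ be such that $B+\lambda C$ is positive semidefinite. Then*

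$$\varphi(p)\le\tfrac12\varphi^*+\lambda\Delta^2.$$

*Proof.* Let $x$ solve (1.2). From the proof of Theorem 2.1 we have $Cp=\sum_{k=0}^ic_kr_k$ with all $c_k>0$. Since $\|x\|_C\le\Delta=\|p\|_C$, the Cauchy–Schwarz inequality gives $(Cp,x-p)\le0$. Hence $(r_k,x-p)\le0$ for at least one $k\le i$.

By (2.8) and (2.9), the $j$th leg lowers $\varphi$ by at least $\tfrac12\tau_j\rho_j$. Together with (2.7), this yields

$$(r_k,x-p_k)\le(r_k,p-p_k)=\sum_{j=k}^i\tau_j\rho_j\le2\bigl(\varphi(p_k)-\varphi(p)\bigr).\tag{3.1}$$

Expand $\varphi$ about $p_k$, and use (3.1) and $\|x-p_k\|_C\le2\Delta$:

$$
\begin{aligned}
\varphi^*&=\varphi(p_k)-(r_k,x-p_k)+\tfrac12\bigl(x-p_k,B(x-p_k)\bigr)\\
&\ge2\varphi(p)-\varphi(p_k)-2\lambda\Delta^2.
\end{aligned}
$$

Since $\varphi(p_k)\le\varphi(p_0)=0$, the result follows. Q.E.D.

## REFERENCES

[1] D. EK AND A. FORSGREN, *An optimization derivation of the method of conjugate gradients*, arXiv:2011.02337, 2020.

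[2] A. FROMMER, *Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices*, Electron. Trans. Numer. Anal., 35 (2009), pp. 118–128.

[3] M. R. HESTENES AND E. STIEFEL, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[4] J. NOCEDAL AND S. J. WRIGHT, *Numerical Optimization*, 2nd ed., Springer, New York, 2006.

[5] M. J. D. POWELL, *A new algorithm for unconstrained optimization*, in Nonlinear Programming, J. B. Rosen, O. L. Mangasarian and K. Ritter, eds., Academic Press, New York, 1970, pp. 31–65.

[6] T. STEIHAUG, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983), pp. 626–637.

[7] PH. L. TOINT, *Towards an efficient sparsity exploiting Newton method for minimization*, in Sparse Matrices and Their Uses, I. S. Duff, ed., Academic Press, London, 1981, pp. 57–88.

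[8] Y. YUAN, *On the truncated conjugate gradient method*, Math. Program., 87 (2000), pp. 561–573.
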